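# Composing Measurement Classes: Learnable Gate Families, and Energy-Free Learning of Gaussian Networks with Threshold and On/Off Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract—** Classically, circuits built from learnable gates are learnable. For measurement classes, which are learned from single copies of labeled quantum states, this can fail. We determine when it holds. All circuits over a countable gate family, with arbitrary fixed gates and shared parameters, are PAC learnable if and only if a bounded net of the family, adapted to an unknown state, can be learned from boundedly many copies of that state.

We then prove a polynomial bound. Suppose a circuit has \(K\) trainable gates, each drawn from a commuting class of VC dimension \(d\), from the unitaries of a system of dimension \(\sqrt d\), or from the thresholds of all quadratures of \(d\) bosonic modes. Then \(O(dK^4\epsilon^{-2}\log(2K/\epsilon))\) samples suffice for expected excess risk \(\epsilon\). Consequently, networks of arbitrary Gaussian unitaries on \(m\) modes with \(T\) threshold or on/off detectors are agnostically learnable from \(m\cdot\mathrm{poly}(T,1/\epsilon)\) samples, with no bound on energy or squeezing. The learner measures samples jointly, and we make no claim about its running time.

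## I. INTRODUCTION

The theory of Vapnik and Chervonenkis applies to actual learning machines because it composes. Halfspaces have finite VC dimension however large their weights are, and so does every fixed circuit of halfspaces [1]. One analyzes a gate and obtains a guarantee for an architecture. Is there such a principle when the data are quantum states?

Heidari, Padakandla and Szpankowski [2] formulated PAC learning for this setting and asked which measurement classes are learnable, at what sample complexity, and by what form of empirical risk minimization (ERM). They treated finite classes by partitioning them into compatible subsets. Even very simple physical classes admit no finite partition of this kind. Consider the sign of a quadrature \(q\cos\phi+p\sin\phi\) of one optical mode. Any two nonparallel directions are unitarily equivalent to \(q\) and \(\pm p\), however close their angles are. So this class has neither a finite compatible partition nor a fine finite net in operator norm. Composition adds a second difficulty: one learnable gate can produce an unlearnable circuit (Ex. 3).

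We prove three results.

- Thm. 1 characterizes the countable gate families all of whose circuits are learnable.
- Thm. 2 gives polynomial sample complexity for circuits that mix commuting VC classes, finite-dimensional unitaries and quadrature thresholds with arbitrary fixed gates.
- Thm. 3 deduces that Gaussian networks with threshold and on/off detectors are learnable from arbitrary states, with no energy constraint.

What replaces compatibility? We let the data choose the net. For quadratures, we find it with a joint measurement on a few samples that lie near the unknown decision boundary. Which samples these are is itself in superposition, and measuring the wrong subset destroys them. We therefore never perform this measurement. We use it as an operator-valued prior inside a soft ERM rule, which pays only for the logarithm of the number of subsets.

We close with related work. The sample bounds in [3], [4], [5] involve finite jointly measurable partitions or covers, or finitely many extreme points. Threshold search [6] and shadow tomography [7] handle finite classes. The preprint of [4] also asserts that finite fat-shattering dimension suffices for learnability. We cannot use this, since the rank-one projectors on \(\ell^2\) have finite fat-shattering dimension while learning them is tomography in unbounded dimension. Das and Magner [8] study the advantage of joint measurements. Generalization bounds for circuits assume finite-dimensional gates [9] or classically described inputs [10].

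Our selection rule combines the exponential mechanism [11] and its stability analysis with the integral measurement of Beigi and Tomamichel [12]. Learning through nets built from unlabeled data is classical [13], and guessing a subset of the sample comes from sample compression [14]. Chen, Gong, Ye and Zhang [15] used the invariant measure on Siegel space for energy-free tomography of pure Gaussian states. Lemma 3 uses the same measure, but must work for arbitrary states.

### A. Preliminaries

Hilbert spaces are separable, logarithms are natural, and implied constants are universal. We use two standard facts about a set system of VC dimension \(d\) [16]. It induces at most \((eN/d)^d\) patterns on \(N\ge d\) points (Sauer's lemma). Also, \(O((d\log(2/\mu)+\log(2/\theta))/\mu)\) IID points hit every set of probability at least \(\mu\), except with probability \(\theta\) (the net theorem).

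On \(L^2(\mathbb R^m)\), write \(x_a=a\cdot(q_1,\dots,q_m,p_1,\dots,p_m)\) for \(a\in\mathbb R^{2m}\), and \([x_a,x_b]=i\omega(a,b)\). For a quantum covariance matrix \(\Sigma\), put \(\sigma(a)^2=a^{\mathsf T}\Sigma a\). Then \(|\omega(a,b)|\le2\sigma(a)\sigma(b)\), and every \(\Sigma'\ge\Sigma\) is again a covariance matrix. The *Gaussian measurement with noise* \(\Sigma\) has an outcome \(z\in\mathbb R^{2m}\) satisfying
\[
\mathbb E\,e^{ia\cdot z}=\mathrm{tr}(\rho e^{ix_a})\,e^{-\sigma(a)^2/2}.
\]

## II. MODEL FORMULATION AND PROBLEM STATEMENT

A training sample is one copy of an unknown state \(\rho=\sum_y\rho_y\otimes|y\rangle\langle y|\), with finitely many labels \(y\). A predictor \(h\) is a POVM \(\{M_{\hat y}\}\). For a loss \(l\) with values in \([0,1]\), its *gain* (one minus its risk) is
\[
r(h)=\mathrm{tr}(\rho A_h),\qquad A_h=I-\sum_{y,\hat y}l(y,\hat y)\,M_{\hat y}\otimes|y\rangle\langle y|,\qquad 0\le A_h\le I .
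\]

**Defn 1.** The sample complexity \(n_{\mathcal C}(\epsilon)\) is the least \(n\) for which some POVM on \(n\) samples outputs \(\hat h\in\mathcal C\) with \(\mathbb E\,r(\hat h)\ge\sup_{\mathcal C}r-\epsilon\) for every \(\rho\). The class is *learnable* if this is finite for all \(\epsilon>0\).

This is equivalent to \((\epsilon,\delta)\)-PAC learnability: apply Markov's inequality, repeat \(O(\log(2/\delta))\) times, and compare the outputs on fresh samples.

**Defn 2.** A *gate family* is a set \(\{U_h\}\) of unitaries on a space \(\mathcal H\). A *circuit with \(K\) slots* acts on features in \(\mathcal H\otimes\mathcal K\). It applies
\[
W_h=F_K\,\mathrm cU_{h_K}\,F_{K-1}\cdots F_1\,\mathrm cU_{h_1}\,F_0
\]
and then a fixed POVM. Here the \(F_t\) are arbitrary fixed unitaries, and \(\mathrm cU\) is \(U\) controlled by a qubit of \(\mathcal K\). A *circuit class* is any set of tuples \(h=(h_1,\dots,h_K)\). It is *full* if its only constraints are that prescribed slots hold the same gate.

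Ancillas can be appended to the features, so they need no separate treatment.

**Ex. 1.** We consider three families with a parameter \(d\ge1\).

(a) *Compatible gates:* \(U_f|x\rangle=(-1)^{f(x)}|x\rangle\) in a fixed basis, with \(f\) in a Boolean class of VC dimension at most \(d\).

(b) *Finite-dimensional gates:* unitaries on a tensor factor of dimension at most \(\sqrt d\).

(c) *Threshold gates:* \(U_{a,c}=I-2P_{a,c}\) on \(L^2(\mathbb R^d)\), where \(P_{a,c}=\mathbb 1[x_a\ge c]\) and \(a\neq0\).

**Ex. 2.** An *optical network* acts on \(m\) modes and finitely many qubits. It applies \(D_TV_T\cdots D_1V_1\) and measures the qubits. The \(V_t\) are trainable Gaussian unitaries with unrestricted squeezing and displacement, and the \(D_t\) are fixed unitaries. A *threshold detector* flips a qubit controlled by \(\mathbb 1[q_1\ge0]\). An *on/off detector* flips a qubit controlled by the vacuum projector of mode 1. Either may be followed by any fixed unitary on the qubits.

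**Ex. 3.** Let \(P_j\) project onto \((|0\rangle+|j\rangle)/\sqrt2\) for \(j\ge1\). For any state \(\tau\), the value \(\mathrm{tr}(\tau P_j)\) is within \(2\sqrt{\tau_{jj}}\) of \(\tau_{00}/2\). A learner therefore needs to test only the few heavy indices, found by measuring in the basis, and one light index. So the class is learnable. However, \((I-2P_j)|0\rangle=-|j\rangle\). A fixed gate can read \(j\) and perform the \(j\)-th member of an arbitrary countable measurement class.

We will use the hybrid argument [17] repeatedly. Let \(\psi\) purify a sample, and let \(\psi_t\) be its state in front of slot \(t\) when the earlier slots hold \(g_1,\dots,g_{t-1}\). Telescoping gives
\[
|r(h)-r(g)|\le2\|(W_h-W_g)\psi\|\le2\sum_{t=1}^K\|(U_{h_t}-U_{g_t})\psi_t\|. \tag{1}
\]

## III. WHICH GATE FAMILIES COMPOSE?

For a state \(\tau\) on \(\mathcal H\), put \(d_\tau(U,U')=\|(U-U')\sqrt\tau\|_2\).

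**Theorem 1.** *For a countable gate family \(\mathcal U\), the following are equivalent.*

*(i) Every full circuit class over \(\mathcal U\) is learnable.*

*(ii) For every \(\eta>0\) there are \(N,L\) and a measurement on \(N\) copies that, for every state \(\tau\), outputs with probability at least \(1/2\) an \(\eta\)-net of \((\mathcal U,d_\tau)\) consisting of at most \(L\) gates of \(\mathcal U\).*

*Proof.* **(ii)⇒(i).** Repeating the measurement and merging the lists gives any desired confidence. Build prefixes slot by slot. For each prefix found so far, learn an \(\eta\)-net for the state it presents to the next slot, and extend the prefix by every member of that net.

Let \(\tau_1,\dots,\tau_M\) be the states encountered, where \(M\) is bounded independently of \(\rho\). Learn an \(\eta/\sqrt M\)-net for their average. Every gate is within \(\eta\) of a single member of this net on all the \(\tau_i\) at once.

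Given \(h\) in the class, some constructed tuple \(g\) makes every term in (1) at most \(\eta\). Replace each \(h_t\) by its approximation from the final net. The resulting \(h'\) respects the sharing pattern, and its terms in (1) are at most \(2\eta\). So \(|r(h')-r(h)|\le6K\eta\). Boundedly many candidates remain, and we compare them on fresh samples.

**(i)⇒(ii).** We first show that there is an \(L\) such that no state admits more than \(L\) gates at pairwise distance above \(\eta\).

Suppose otherwise, and fix \(n\). By Ramsey's theorem there are a purified state \(\psi\) and \(2^{n+1}\) vectors \(v_i=U_i\psi\), pairwise more than \(\eta\) apart, whose inner products \(\langle v_i|v_j\rangle\), \(i<j\), agree as closely as we like. Put \(w_i=v_{2i}-v_{2i-1}\). For \(j\ne i\), the vector \(w_i\) is nearly orthogonal to \(w_j\) and \(v_{2j}\), while \(\mathrm{Re}\langle w_i|v_{2i}\rangle=\|w_i\|^2/2\).

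Identify the indices \(i\le2^n\) with strings in \(\{0,1\}^n\), and let \(E_{n,t}\) project onto the span of \(\{w_i:i_t=1\}\). Then \(\|E_{n,t}v_{2j}\|^2\) is at least \(\eta^2/4\) if \(j_t=1\), and at most \(\eta^2/8\) otherwise.

Consider the one-slot circuit that applies the gate, reads a classical tag \((n,t)\), and measures \(E_{n,t}\). Take features \(\psi\otimes|n,t\rangle\) with \(t\) uniform, and labels \(j_t\) for a uniformly random string \(j\). On average over \(j\), the gate \(U_{2j}\) has accuracy at least \(1/2+\eta^2/16\). A learner with \(n_0\) samples has accuracy at most \(1/2+n_0/n\), since unseen labels are fair coins. As \(n\) is arbitrary, this contradicts (i).

Next consider features that consist of many copies of \(\tau\) and a classical list of \(L\) gates. The unitary \(\sum_g|g\rangle\langle g|\otimes U_g^*\) is fixed. Hence a circuit whose slots all hold \(U_h\) can run Hadamard tests for
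\[
\mathrm{Re}\,\mathrm{tr}(\tau U_g^*U_h)=1-d_\tau(U_g,U_h)^2/2
\]
for each listed \(g\). With enough tests, it accepts with probability at least \(0.9\) if \(U_h\) is more than \(2\eta\) from the whole list. It accepts with probability at most \(0.1\) if \(U_h\) is within \(\eta\) of a listed gate.

Label every feature "accept" and run the learner with accuracy \(1/4\) and failure probability \(1/(2L)\). Unless the list is already a \(2\eta\)-net, the learner returns a gate more than \(\eta\) from all of it. Start with one gate, pad by repetition, and append each output. After \(L-1\) calls the list is a \(2\eta\)-net with probability at least \(1/2\). ∎

For the commuting reflections of Ex. 1(a), condition (ii) is equivalent to finite VC dimension. The proof above is exponentially wasteful in \(K\), and it does not tell us whether threshold gates satisfy (ii). The rest of the article addresses both points.

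## IV. AN ERM RULE WITH AN OPERATOR-VALUED PRIOR

### A. The Selection Rule

Let \(G=\{G_j\}\) be a POVM on \(k\) samples whose countably many outcomes are predictors. Write \(G(\mathcal G)=\sum_{j\in\mathcal G}G_j\). On \(n\) further samples, define
\[
\Omega_j=\exp\Big(\beta\sum_{i=1}^nA_j^{(i)}\Big),\qquad Z=\sum_jG_j\otimes\Omega_j,
\]
so that \(I\le Z\le e^{\beta n}I\). Our rule measures all \(k+n\) samples with the POVM
\[
\hat E_j=\int_0^\infty(Z+u)^{-1}(G_j\otimes\Omega_j)(Z+u)^{-1}\,du. \tag{2}
\]

**Lemma 1.** *Let \(\Lambda\ge0\), \(n\ge\Lambda+1\) and \(\beta=\sqrt{(\Lambda+1)/n}\). Suppose \(r(j)\ge r_0\) for all \(j\in\mathcal G\), and*
\[
\mathrm{tr}\big(\rho^{\otimes k}\,\mathbb 1[G(\mathcal G)<e^{-\Lambda}]\big)\le\alpha .
\]
*Then the output of (2) has expected gain at least \(r_0-\alpha-8\beta\).*

*Proof.* Put \(B=\sum_j|j\rangle\otimes G_j^{1/2}\otimes\Omega_j^{1/2}\), so that \(B^*B=Z\). The map \(V:\phi\mapsto(B(Z+u)^{-1}\phi)_{u>0}\) is an isometry into square-integrable functions of \(u\), and measuring \(j\) after it gives (2). Let
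\[
\bar A=\sum_j|j\rangle\langle j|\otimes\frac1n\sum_iA_j^{(i)}
\]
be the empirical gain of the selected predictor.

*The empirical gain is high.* Since \(x\log x\) is operator convex, the operator Jensen inequality [18] gives
\[
\beta n\,B^*\bar AB=\sum_jG_j\otimes\Omega_j\log\Omega_j\ge Z\log Z .
\]
Integrating over \(u\) yields \(\beta n\,V^*\bar AV\ge\log Z\).

Let \(\Psi\) purify the last \(n\) samples. For \(j\in\mathcal G\),
\[
\langle\Psi|\Omega_j^{-1}|\Psi\rangle=(\mathrm{tr}\,\rho e^{-\beta A_j})^n\le1/b,\qquad b:=e^{\beta nr_0-\beta^2n/2}.
\]
This implies \(\Omega_j\ge b|\Psi\rangle\langle\Psi|\), and hence \(2Z\ge I+b\,G(\mathcal G)\otimes|\Psi\rangle\langle\Psi|\). The logarithm is operator monotone, so
\[
\langle\log Z\rangle\ge(1-\alpha)(\log b-\Lambda)_+-\log2\ge\log b-\Lambda-\alpha\beta n-1 .
\]
Thus \(\langle V^*\bar AV\rangle\ge r_0-\alpha-\tfrac32\beta\).

*The empirical gain is close to the true gain.* Define \(B_i,Z_i,V_i\) by omitting sample \(i\) from every \(\Omega_j\). Then \(B=DB_i\), where \(D=\sum_j|j\rangle\langle j|\otimes e^{\beta A_j^{(i)}/2}\), and \(Z_i\le Z\). The resolvent identity gives
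\[
V(u)-V_i(u)=\Big[(D-I)-B_i(Z_i+u)^{-1}B_i^*(D^2-I)\Big]B_i(Z+u)^{-1}.
\]
The bracket has norm at most \((e^{\beta/2}-1)+(e^\beta-1)\le3\beta\). Also \(\int(Z+u)^{-1}Z_i(Z+u)^{-1}du\le I\). Therefore \(\|V-V_i\|\le3\beta\).

The observable \(\sum_j|j\rangle\langle j|\otimes(A_j^{(i)}-r(j))\) has norm at most 1. Its mean after \(V_i\) is zero, because \(V_i\) does not touch sample \(i\). So its mean after \(V\) is at most \(6\beta\). Averaging over \(i\) completes the proof. ∎

### B. Covers in Superposition

The next notion relaxes condition (ii) of Thm. 1 in one important respect. Several measurements are available, and the sample need only be a superposition of components on which one of them succeeds.

**Defn 3.** An \((N,J,L;\eta,\theta)\)-*cover* of a gate family consists of POVMs \(E^1,\dots,E^J\) on \(\mathcal H^{\otimes N}\), with countably many outcomes. Each outcome names \(L\) subsets of the family, called cells.

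For a unit vector \(\psi\in\mathcal H\otimes\mathcal H'\) and a gate \(h\), an outcome is *good* if one of its cells contains \(h\) and every \(h'\) in that cell satisfies \(\|(U_{h'}-U_h)\psi\|\le\eta\). We require that for all \(\psi\) and \(h\) there are vectors \(\Psi_s\) of norm at most 1 with
\[
\Big\|\psi^{\otimes N}-\sum_{s=1}^JE^s(\text{good})\,\Psi_s\Big\|\le\theta. \tag{3}
\]

**Algorithm 1:** ERM for a circuit class

**Input:** A circuit class \(\mathcal C\), a cover for each slot, and \(KN+n\) samples.

**Output:** A member of \(\mathcal C\).

1. Define a POVM \(G\) on the first \(KN\) samples by the following procedure.
   - For \(t=1,\dots,K\), draw \(s_t\in[J]\) and \(\ell_t\in[L]\) uniformly.
   - Run \(N\) fresh samples up to slot \(t\), using the gates \(g_1,\dots,g_{t-1}\), and measure \(E^{s_t}\).
   - Let \(c_t\) be cell number \(\ell_t\) of the outcome, and pick \(g_t\in c_t\).
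   - After slot \(K\), return a member of \(\mathcal C\cap(c_1\times\dots\times c_K)\). Choices follow a fixed rule, with a default for empty sets.
2. Without performing \(G\), measure all samples with (2), and **return** the outcome.

**Lemma 2.** *Let \(0<\epsilon\le1\). Suppose every slot has an \((N,J,L;\epsilon/K,\theta)\)-cover with \(\theta\le\epsilon/(KJ^K)\). Put \(\Lambda=K\log(J^3L)+2\log(1/\epsilon)\). Then*
\[
n_{\mathcal C}(20\epsilon)\le KN+\lceil(\Lambda+1)/\epsilon^2\rceil .
\]

*Proof.* Fix \(h\in\mathcal C\) and a purification \(\psi\) of a sample. Put \(\Psi=\psi^{\otimes N}\).

Call a history \(\pi=(s_1,y_1,\dots,s_t,y_t)\) of choices and outcomes good if each \(y_i\) is good for \((\psi_i,h_i)\). Here each \(\ell_i\) is taken to be the first cell witnessing this, which determines the next state \(\psi_{i+1}\). After a good history of length \(K\) with these \(\ell_i\), both \(h\) and the output lie in \(c_1\times\dots\times c_K\). Comparing each with \(g\) through (1) shows that the output belongs to \(\mathcal G=\{j:r(j)\ge r(h)-8\epsilon\}\).

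For a good history \(\pi\), pull (3) back through the gates already chosen. This gives
\[
\Psi=\sum_{(s,y)\text{ good}}E^{\pi,s}_y\,\Psi_{\pi,s}+e_\pi,\qquad\|\Psi_{\pi,s}\|\le1,\quad\|e_\pi\|\le\theta .
\]
Let \(E_\pi\) and \(v_\pi\) be the tensor products of the effects and of the vectors along \(\pi\). Expanding block by block, with sums over good histories,
\[
\Psi^{\otimes K}=\sum_{|\pi|=K}E_\pi v_\pi+\sum_{t=0}^{K-1}\sum_{|\pi|=t}E_\pi v_\pi\otimes e_\pi\otimes\Psi^{\otimes(K-t-1)}. \tag{4}
\]

Fix the sequence \((s_1,\dots,s_t)\). Summing out the last outcome first shows that \(\sum_\pi E_\pi\le I\) and \(\sum_\pi\langle v_\pi|E_\pi|v_\pi\rangle\le1\). For any projector \(\Theta\) and vectors \(w_\pi\), the Cauchy–Schwarz inequality gives
\[
\Big\|\Theta\sum_\pi E_\pi w_\pi\Big\|^2\le\Big\|\Theta\sum_\pi E_\pi\,\Theta\Big\|\cdot\sum_\pi\langle w_\pi|E_\pi|w_\pi\rangle. \tag{5}
\]
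Taking \(\Theta=I\), the error terms of (4) have total norm at most \(KJ^K\theta\le\epsilon\).

Now take \(\Theta=\mathbb 1[G(\mathcal G)<e^{-\Lambda}]\). For each fixed \((s_1,\dots,s_K)\) we have \(\sum_\pi E_\pi\le(JL)^KG(\mathcal G)\). By (5), \(\Theta\) maps the main term of (4) to a vector of norm at most
\[
J^K\big((JL)^Ke^{-\Lambda}\big)^{1/2}=\epsilon .
\]
So Lemma 1 applies with \(\alpha=4\epsilon^2\) and \(\beta\le\epsilon\). The expected gain is at least \(r(h)-20\epsilon\), and \(h\) was arbitrary. ∎

## V. THRESHOLD GATES HAVE COVERS

### A. Measuring How to Measure

A Gaussian measurement turns quantum samples into classical points, but its noise may blur the boundary we need to locate. Can the samples themselves supply a noise matrix that is small in the right direction?

**Lemma 3.** *There is a POVM on \(4m+1\) copies of \(L^2(\mathbb R^m)\), whose countably many outcomes are covariance matrices, with the following property. Let \(a\ne0\), \(c\in\mathbb R\) and \(C>0\). On any joint state in which every copy satisfies \(|x_a-c|\le1\) with certainty,*
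\[
\Pr[\sigma(a)>C]\le(28/C^2)^m .
\]

*Proof.* Apply an orthogonal transformation to the copy index, with last row proportional to \((1,\dots,1)\), and discard the last copy. This removes \(c\). The remaining \(k=4m\) copies lie in the range of
\[
\Pi=\mathbb 1\Big[\sum_{i\le k}(x_a^{(i)})^2\le5m\Big].
\]

For real symmetric \(X\) and \(Y>0\), let \(\gamma_{X,Y}\) be the state with kernel
\[
\pi^{-m/2}(\det Y)^{1/2}\exp\Big(\tfrac i2(q^{\mathsf T}Xq-q'^{\mathsf T}Xq')-q^{\mathsf T}Yq-q'^{\mathsf T}Yq'+q^{\mathsf T}Yq'\Big).
\]
These are the centered Gaussian states whose symplectic eigenvalues all equal \(\sqrt3/2\). They are faithful and have position covariance \(Y^{-1}/2\). Linear symplectic unitaries permute them, through the usual action on the point \(X+i\sqrt3\,Y\) of Siegel space. This action preserves \(d\lambda=(\det Y)^{-m-1}dX\,dY\). Put
\[
\Gamma(\mathcal B)=\int_{\mathcal B}\gamma_{X,Y}^{\otimes k}\,d\lambda,
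\]
and let \(\Gamma\) be the integral over all \((X,Y)\).

*An integral formula.* Write a wavefunction as \(\phi(Q)\), with \(Q\in\mathbb R^{k\times m}\). Use polar coordinates \(Q=OS^{1/2}\), where \(S=Q^{\mathsf T}Q\). Then \(dQ\propto(\det S)^{(k-m-1)/2}dS\,dO\), with \(dO\) the uniform probability measure on orthonormal \(m\)-frames [19]. Define
\[
\phi_S(O)=(\det S)^{(k-m-1)/4}\phi(OS^{1/2}),
\]
\[
\kappa_S(H)=\iint\overline{\phi_S(O)}\,\phi_S(O')\,e^{\mathrm{tr}(OHO'^{\mathsf T})}\,dO\,dO' .
\]
For \(H\ge0\) we have \(0\le\kappa_S(H)\le e^{\mathrm{tr}H}\|\phi_S\|^2\). Moreover, \(\kappa_S\) is increasing in the positive semidefinite order. Indeed, for \(\Delta\ge0\), both \(e^{\mathrm{tr}(OHO'^{\mathsf T})}\) and \(e^{\mathrm{tr}(O\Delta O'^{\mathsf T})}-1\) are positive kernels, and so is their product.

Let \(\Phi\) denote exponential vectors, so that \(\langle\Phi(A)|\Phi(B)\rangle=e^{\mathrm{tr}A^{\mathsf T}B}\). Then
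\[
\langle\phi|\gamma_{X,Y}^{\otimes k}|\phi\rangle\propto(\det Y)^{k/2}\Big\|\int e^{-i\,\mathrm{tr}(XS)/2}\,v(S)\,dS\Big\|^2,
\]
\[
v(S)=(\det S)^{(k-m-1)/4}e^{-\mathrm{tr}\,YS}\int\phi_S(O)\,\Phi(OS^{1/2}Y^{1/2})\,dO .
\]
Integrate over \(X\) by Plancherel's theorem, and substitute \(H=S^{1/2}YS^{1/2}\), for which \(dY=(\det S)^{-(m+1)/2}dH\). The powers of \(\det S\) cancel. For every \(f\ge0\) we obtain
\[
\int f(Y)\langle\phi|\gamma_{X,Y}^{\otimes k}|\phi\rangle\,d\lambda\propto\int dS\int_{H>0}f(S^{-1/2}HS^{-1/2})(\det H)^{m-1}e^{-2\,\mathrm{tr}H}\kappa_S(H)\,dH, \tag{6}
\]
with a constant depending only on \(m\). Taking \(f=1\) shows that \(\Gamma\) is bounded. It is injective because the \(\gamma_{X,Y}\) are faithful. Hence \(\Gamma(\mathcal B)=\Gamma^{1/2}E(\mathcal B)\Gamma^{1/2}\) defines a POVM \(E\).

*The tail bound.* By symplectic covariance we may assume \(x_a=u\cdot q\). In (6), the variance of \(x_a\) in \(\gamma_{X,Y}\) is
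\[
\sigma(a)^2=\frac{u^{\mathsf T}Su}{2y},\qquad y=\frac1{e^{\mathsf T}H^{-1}e},\qquad e=\frac{S^{1/2}u}{\|S^{1/2}u\|}.
\]
In an orthonormal basis beginning with \(e\), fix every entry of \(H\) except \(H_{11}\). Then the Schur complement \(y\) ranges over \((0,\infty)\). Its density is proportional to \(y^{m-1}e^{-2y}\) times a nondecreasing function. So \(y\) stochastically dominates a Gamma variable of shape \(m\) and rate 2, and
\[
\Pr[y\le t]\le(2t)^m/m!\le(2et/m)^m .
\]
On the range of \(\Pi\) we have \(u^{\mathsf T}Su\le5m\). For \(\mathcal B=\{\sigma(a)^2>C^2/2\}\), this gives
\[
\Pi\,\Gamma(\mathcal B)\,\Pi\le(28/C^2)^m\,\Pi\,\Gamma\,\Pi .
\]
Now \(\Gamma\) commutes with every \((e^{itx_a^2})^{\otimes k}\), and hence with \(\Pi\). Therefore \(\Pi E(\mathcal B)\Pi\le(28/C^2)^m\,\Pi\).

Finally, report a rational matrix lying between the covariance matrix of \(\gamma_{X,Y}\) and twice that matrix. ∎

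### B. From Noise Matrices to Cells

**Lemma 4.** *For \(R\ge1\) and \(0<\eta\le1\), the threshold gates on \(m\) modes have an \((N,J,L;\eta,e^{-mR})\)-cover with*
\[
N=O\Big(\frac{m(R+\log(2/\eta))}{\eta^2}\Big),\quad\log J=O\Big(m\log\frac{2R}\eta\Big),\quad\log L=O\big(m(R+\log(2/\eta))\big).
\]

*Proof.* Set
\[
\theta=e^{-mR},\quad\mu=(\eta/18)^2,\quad N_1=\lceil28mR/\mu\rceil,\quad J=\binom{N_1}{4m+1},\quad\theta'=\frac{\theta^2}{4J}.
\]
Choose \(C\) so that \((28/C^2)^m=\theta'/2\). Put \(\nu=\sqrt\mu/16\) and \(D=\lceil C/\sqrt\mu\rceil+2\).

*The measurements.* For each set \(s\) of \(4m+1\) among the first \(N_1\) copies, \(E^s\) applies Lemma 3 to those copies and obtains \(\Sigma\). It then performs the Gaussian measurement with noise \(\Sigma\) on
\[
N_2=O\big((m\log(2/\mu)+\log(2/\theta'))/\mu\big)
\]
further copies. Each outcome \(z\) is rounded to a grid point \(\tilde z\), so finely that \(|a\cdot(z-\tilde z)|\le1/32\) whenever \(\sigma(a)\le C\).

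*The cells.* Divide \(\{a:\sigma(a)\le C\}\) into at most \((1+4C^2/\nu^2)^{2m}\) pieces of \(\sigma\)-diameter at most \(\nu^2/C\). Classify pairs \((a,c)\) by the piece containing \(a\) and by the truth values of
\[
a\cdot\tilde z_i-c\ge j/16,\qquad i\le N_2,\quad|j|\le16(D+1).
\]
A cell consists of the gates having a parametrization in one such class. Since \(\log C=O(R+\log(2/\eta))\), Sauer's lemma gives the stated bound on \(L\). The bounds on \(J\) and \(N=N_1+N_2\) are immediate.

*The decomposition.* Fix \(\psi\) and a gate. The law of \(x_a\) has no atoms, so we can rescale \((a,c)\), without changing the gate, until \(\Pr[|x_a-c|\le1]=\mu\).

Let \(\Psi_s\) be the component of \(\psi^{\otimes N}\) in which the first \(4m+1\) copies lying in this window are exactly those in \(s\). These components are orthogonal. By the Chernoff bound, the remainder has norm at most \(\theta/2\).

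Say that \((a',c')\) *agrees* with \((a,c)\) at \(\tilde z\) if the numbers \(a\cdot\tilde z-c\) and \(a'\cdot\tilde z-c'\) differ by at most \(1/16\), or are both at least \(D+1\), or are both at most \(-D-1\). Pairs in one class agree at every \(\tilde z_i\). Each disagreement set is a fixed Boolean combination of six halfspaces, so these sets have VC dimension \(O(m)\).

Measure the normalized \(\Psi_s\) with \(E^s\). By Lemma 3 and the net theorem, the following holds except with probability \(\theta'\):

(∗) \(\sigma(a)\le C\), and each \((a',c')\) in the class of \((a,c)\) disagrees with it at a fresh point with probability at most \(\mu\).

We show below that (∗) makes the outcome good. Then \(\|(I-E^s(\text{good}))\Psi_s\|\le\sqrt{\theta'}\|\Psi_s\|\). Summing over \(s\) gives at most \(\sqrt{J\theta'}=\theta/2\), which proves (3).

*Agreement implies closeness.* Let \((a',c')\) be in the class of \((a,c)\), and put \(x=x_a-c\) and \(x'=x_{a'}-c'\). The uncertainty relation gives
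\[
|\omega(a,a')|=|\omega(a,a'-a)|\le2\nu^2 .
\]
So an ancilla mode supplies two quadratures with the opposite commutator, uncorrelated and of variance \(\nu^2\) each. Adding them to \(x\) and \(x'\) produces commuting observables \(\xi\) and \(\xi'\). If \(\omega(a,a')=0\), we add classical noise instead.

Let \(\zeta=a\cdot z-c\) and \(\zeta'=a'\cdot z-c'\) for a fresh outcome \(z\). Comparing characteristic functions, we have the equality in law
\[
(\xi,\xi')+(a\cdot w,\,a'\cdot w)\overset{d}{=}(\zeta,\zeta')+(n,n'),
\]
where \(w\sim N(0,\Sigma)\) and \((n,n')\sim N(0,\nu^2I)\) are independent of the pairs they are added to. Couple the two sides so that they are equal. By (∗), Chebyshev's inequality and the choice of scale, all of the following hold outside an event of probability \(8\mu\):

- \(|\zeta-\zeta'|\le1/8\), or both are at least \(D\), or both are at most \(-D\);
- \(|n|\), \(|n'|\) and \(|(a-a')\cdot w|\) are at most \(1/16\);
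- \(|a\cdot w|\) and \(|a'\cdot w|\) are at most \(D-2\);
- \(|\xi|\ge15/16\).

In each of the three cases, \(\xi\) and \(\xi'\) have the same sign and modulus at least \(1/2\).

Let \(f(t)=\Pr[t+n\ge0]\). Then \(f(x)\) and \(f(x')\) are compressions of the commuting projectors \(\mathbb 1[\xi\ge0]\) and \(\mathbb 1[\xi'\ge0]\). Hence \(\|(f(x)-f(x'))\psi\|^2\le8\mu\). Also
\[
\|(f(x)-P_{a,c})\psi\|^2\le\mathbb E\,\big|f(x)-\mathbb 1[x\ge0]\big|\le\Pr[|\xi|<\tfrac12]+\Pr[|n|\ge\tfrac12]\le9\mu,
\]
and likewise for \(x'\). Therefore \(\|(U_{a,c}-U_{a',c'})\psi\|\le18\sqrt\mu=\eta\). ∎

## VI. CIRCUITS AND OPTICAL NETWORKS ARE LEARNABLE

**Theorem 2.** *Suppose each slot of a \(K\)-slot circuit draws from one of the families of Ex. 1 with parameter \(d\). Then every circuit class \(\mathcal C\) satisfies, for \(0<\epsilon\le1\),*
\[
n_{\mathcal C}(\epsilon)=O\Big(\frac{dK^4}{\epsilon^2}\log\frac{2K}\epsilon\Big),
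\]
*whatever the fixed gates are.*

*Proof.* All three families have covers with the parameters of Lemma 4 for \(m=d\).

For (a), take \(J=1\), measure in the basis, and group the functions by their values on the outcomes. Since \(\|(U_f-U_{f'})\psi\|^2=4\Pr[f\ne f']\), the net theorem with failure probability \(\theta^2\) gives (3), and Sauer's lemma bounds \(L\). For (b), use \((2/\eta)^{O(d)}\) fixed cells of operator-norm diameter \(\eta\). Pad the covers to common values of \(N,J,L\).

Take \(\eta=\epsilon/K\) and \(R=c_0K\log(2K/\epsilon)\). Because \(\log J\) grows only logarithmically in \(R\), a large constant \(c_0\) ensures \(e^{-dR}\le\epsilon/(KJ^K)\). Then
\[
KN=O\big(dK^4\epsilon^{-2}\log(2K/\epsilon)\big),\qquad\Lambda=O\big(dK^2\log(2K/\epsilon)\big).
\]
Apply Lemma 2 and rescale \(\epsilon\). ∎

Let \(\mathfrak A\) be the unital \(C^*\)-algebra generated by the projectors \(P_{a,c}\) and the operators on the qubits. It contains \(f(x_a)\) for every continuous \(f\) with finite limits at \(\pm\infty\). The projectors of a single mode act irreducibly on that mode and generate the compact operator \(e^{-q^2}e^{-p^2}\). So \(\mathfrak A\) also contains every compact operator on a mode, including each photon-number projector.

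**Theorem 3.** *Fix an optical network, and let \(\mathcal C\) be any set of choices of its Gaussian layers.*

*(i) If each \(D_t\) is a threshold or on/off detector, then \(n_{\mathcal C}(\epsilon)\le m\cdot\mathrm{poly}(T,1/\epsilon)\).*

*(ii) If each \(D_t\) belongs to \(\mathfrak A\), then \(\mathcal C\) is learnable.*

*Proof.* Put \(S_t=V_t\cdots V_1\). The network equals \(S_T\tilde D_T\cdots\tilde D_1\), where \(\tilde D_t=S_t^*D_tS_t\). The final \(S_T\) does not affect the qubits, and Gaussian conjugation maps threshold gates to threshold gates. So it suffices to approximate the network, uniformly over its layers, by a circuit class of threshold gates. We learn that class and return a network corresponding to the output.

(i) A threshold detector is one controlled threshold gate between two Hadamard gates.

For an on/off detector, put \(A=e^{-q^2/2}e^{-p^2/2}\). The operator \(A^*A\) has a Mehler kernel. Its largest eigenvalue is therefore simple, separated from the rest by an absolute constant, and has a squeezed vacuum as eigenvector. A fixed squeezing turns this eigenvector into the vacuum.

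Now \(A\) is the top-left block of a product of two ancilla-qubit rotations, by the angles \(\arccos e^{-q^2/2}\) and \(\arccos e^{-p^2/2}\). Each angle is within \(\delta\) of a step function with \(O(1/\delta)\) steps, and each step costs two threshold gates.

On an eigenvector of \(A^*A\) with eigenvalue \(\lambda\), the alternating measurements of Marriott and Watrous [20] produce independent bits of mean \(\lambda\). Run \(O(\log(1/\delta))\) rounds coherently, record whether the average indicates the top eigenvalue, and uncompute. Distinct eigenvectors evolve in orthogonal subspaces, so this implements the detector to norm error \(O(\delta\log(1/\delta))\). Make that error at most \(\epsilon/T\). The whole network then uses \(K=\mathrm{poly}(T,1/\epsilon)\) threshold gates, and Thm. 2 applies.

(ii) Approximate each \(D_t\) in norm by a polynomial in threshold gates with matrix coefficients. Uniformly over the layers, the gain observable is then within \(\epsilon\) of a finite sum \(\sum_jb_jw_j\). Here the \(b_j\ge0\) are fixed, and each \(w_j\) is a product of threshold gates and fixed unitaries on the qubits and the label.

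Put \(b=\sum_jb_j\). Drawing \(j\) with probability \(b_j/b\) and running a Hadamard test on \(w_j\) accepts with probability
\[
\frac12+\frac1{2b}\,\mathrm{Re}\sum_jb_j\,\mathrm{tr}(\rho w_j).
\]
Regard the label as part of the feature and acceptance as the gain. This is a circuit class, and we apply Thm. 2 with accuracy \(\epsilon/(2b)\). ∎

**Remark 1.** Take one trainable layer, detect all \(m\) modes, and accept if all are empty. The gain is the fidelity with a pure Gaussian state. So \(\mathrm{poly}(m,1/\epsilon)\) copies of an arbitrary state suffice to find a pure Gaussian state whose fidelity with it is within \(\epsilon\) of the best. The algorithm of [21] for arbitrary optimal fidelity uses \(m^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(\log\log E)\) copies, given an energy bound \(E\) on the optimal state. Unlike ours, it comes with a running-time guarantee.

**Remark 2.** Some restriction on the \(D_t\) is necessary. The qubit-controlled displacement \(e^{iq\sigma_z}\) after a squeezer yields the effects \(\cos^2(aq)\). By Kronecker's theorem, these approximate every labeling of sufficiently narrow wave packets at rationally independent points. This class is therefore not learnable.

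**Remark 3.** For one threshold gate, Thm. 2 is optimal up to the factor \(\log(2/\epsilon)\). Position halfspaces shatter \(d+1\) disjoint wave packets, so the classical lower bound \(\Omega(d/\epsilon^2)\) applies [16]. We do not know the correct exponent of \(K\). Thm. 1 concerns all circuits over a family together, and it does not characterize the learnability of an individual measurement class.
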